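# COMPLETE CLASSES RESPECTING STOCHASTIC DOMINANCE WITHOUT MONOTONE LIKELIHOOD RATIOS

Claude

*Autonomous unpublished manuscript*

Abstract

Manski and Tetenov (2023) proved that non-randomized monotone rules are essentially complete with respect to stochastic dominance when payoffs are monotone in the action and likelihood ratios are monotone relative to a state of indifference. We find the exact condition for this conclusion and show that it is the case $k=1$ of a theorem in which the posterior gain from a higher action may change sign $k$ times. With $m$ actions, every rule is then weakly dominated by a non-randomized step rule with at most $\lambda_k(m)$ steps, where $\lambda_k$ is the Davenport–Schinzel function. This bound is attained for all $k$ and $m$. For $k\le3$ it is attained with monotone payoffs and normal data, so three sign changes can force the number of steps to grow faster than linearly in $m$. For exponential families we also treat an interval of actions. We determine the minimal complete class when $k=2$ and show that randomization can be indispensable when $k\ge2$.

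## 1. Introduction

Wald (1950) advised a decision maker to discard dominated rules before applying a decision criterion. A complete class theorem describes what remains. Karlin and Rubin (1956) showed that, in problems with ordered actions and a monotone likelihood ratio (MLR), one may confine attention to rules that are monotone in the data. Brown, Cohen, and Strawderman (1976), assuming strict MLR, constructed a single monotone rule that improves on a given rule for a whole class of bowl-shaped losses. Quah and Strulovici (2009) retained MLR and weakened the assumptions on payoffs.

Manski and Tetenov (2023) proposed comparing rules by stochastic dominance (SD) of their state-dependent payoff distributions. Their complete class theorem, Proposition 7 of that paper, assumes that the payoff is monotone in the action in each state. It also assumes that there is a state of indifference, relative to which every likelihood ratio is monotone in the same direction as the payoff. It concludes that each rule is weakly dominated by a non-randomized monotone rule.

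In all of these theorems, larger data values favor higher actions. This fails when a treatment helps only within a window of parameter values, or when sampling errors have heavy tails. The results that we know for repeated sign changes concern two actions. Karlin (1956) gave complete classes for two-action problems with totally positive densities, and Penn and Patty (2026) bound the number of cuts of an optimal binary classifier by counting sign changes. With two actions, SD and mean admissibility coincide. With more they need not, and Kitagawa, Lee, and Qiu (2022) show that rules using only the extreme actions do not suffice under nonlinear regret.

The proof of Manski and Tetenov does not extend to repeated sign changes. It views a rule as a family of tests, one for each action level, and improves each test by the Neyman–Pearson lemma. The improved rejection regions are half-lines, so they are nested and again define a rule. With two sign changes the improved regions are intervals, which need not be nested.

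This paper proves a complete class theorem for any number of sign changes and any finite number of actions. Section 2 defines *$k$-alternating* rules, which limit how often a rule passes back and forth between two actions. The 1-alternating rules are the monotone ones.

Section 3 gives the main result, a necessary and sufficient condition for the $k$-alternating rules to be essentially complete. The case $k=1$ yields the Manski–Tetenov theorem without a state of indifference, together with a converse. That case is close to the classical theory, and the larger advance concerns $k\ge2$.

Section 4 shows that the resulting bound on the number of steps is exact. Section 5 treats exponential families with any compact set of actions and finds all SD-admissible rules in two-sided problems.

## 2. General Principles

Section 2.1 describes the decision problem. Sections 2.2 and 2.3 introduce the restrictions on functions and on rules that are used throughout.

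### 2.1. Rules and Stochastic Dominance

The action set $A\subset\mathbb R$ is compact, with extreme points $a_l<a_h$. The payoff in state $s\in S$ is a real Borel function $u(\cdot,s)$. The data $\psi$ lie in an open interval $\Psi$ and have distribution $Q_s$ with Lebesgue density $q_s$. A rule is a measurable function $\delta(\psi,\upsilon)\in A$, where $\upsilon$ is an independent Uniform$[0,1]$ variable. We identify rules that have the same conditional distribution of actions for Lebesgue-almost every $\psi$.

Rule $\delta'$ *weakly dominates* $\delta$, written $\delta'\succeq\delta$, if

$$(1)\quad Q_s[u(\delta',s)\ge c]\ \ge\ Q_s[u(\delta,s)\ge c]\quad\text{for all } s\in S,\ c\in\mathbb R.$$

Rule $\delta$ is *SD-admissible* if $\delta'\succeq\delta$ implies $\delta\succeq\delta'$. A class is *essentially complete* if every rule is weakly dominated by one of its members.

Payoffs are *monotone* if each $u(\cdot,s)$ is weakly monotone. We then set $\sigma_s=0$ if it is constant, and otherwise $\sigma_s=1$ or $-1$ according as it increases or decreases. Payoffs are *strictly monotone* if each $u(\cdot,s)$ is either strictly monotone or constant. With monotone payoffs, (1) is implied by

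$$(2)\quad \sigma_s\,[Q_s(\delta'>t)-Q_s(\delta>t)]\ \ge\ 0\quad\text{for all } s\in S,\ t\in\mathbb R.$$

With strictly monotone payoffs, (1) and (2) are equivalent.

### 2.2. Sign Changes

A *reversal of order $n$* of a function $g$ is a list $x_0<\dots<x_n$ with $(-1)^ig(x_i)>0$ for all $i$. Thus, the signs alternate and the first is positive. For $k\ge1$, call $g$ *$k$-crossing* if it has no reversal of order $k$ once a null set is removed from its domain.

*Lemma 1:* If $g$ is $k$-crossing, there are $-\infty=z_0\le z_1\le\dots\le z_k\le z_{k+1}=\infty$ such that $(-1)^jg\le0$ almost everywhere on $\Psi\cap(z_j,z_{j+1})$, for $j=0,\dots,k$. □

*Proof:* Remove the null set. For $1\le j\le k$, let $z_j$ be the infimum of the last points of reversals of order $j-1$, with $\inf\emptyset=\infty$. These numbers are non-decreasing. If $x\in(z_j,z_{j+1})$ and $(-1)^jg(x)>0$, then $x$ is the last point of a reversal of order $j$. This contradicts the definition of $z_{j+1}$ when $j<k$ and the hypothesis when $j=k$.

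Q. E. D.

The next lemma is a classical variation-diminishing property; see Karlin (1968).

*Lemma 2:* Let $\nu$ be a finite signed measure with compact support. Suppose that $\prod_{j=1}^k(z_j-y)\,d\nu(y)$ is a non-positive measure for some real $z_1,\dots,z_k$. Then $H(x)\equiv\int e^{xy}d\nu(y)$ has no reversal of order $k$. □

*Proof:* Suppose that a differentiable $G$ has a reversal of order $n\ge1$. The mean value theorem shows that $zG-G'=-e^{zx}(e^{-zx}G)'$ has one of order $n-1$. If $H$ had a reversal of order $k$, then $k$ such steps would make $\int\prod_j(z_j-y)e^{xy}d\nu(y)$ positive at some $x$.

Q. E. D.

### 2.3. Alternating Rules

A *forbidden configuration* is a list of $k+1$ pairs

$$(3)\quad (x_0,b),\ (x_1,a),\ (x_2,b),\ (x_3,a),\ \dots\qquad\text{with } x_0<\dots<x_k \text{ and } a<b.$$

Rule $\delta$ is *$k$-alternating* if there is a Borel set $\Gamma\subset\Psi\times A$ containing no forbidden configuration such that $(\psi,\delta(\psi,\upsilon))\in\Gamma$ for almost all $(\psi,\upsilon)$.

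A *Davenport–Schinzel sequence of order $k$* is a finite word in which adjacent letters differ and no two letters form an alternating subsequence of length $k+2$. Let $\lambda_k(m)$ be the greatest length of such a word on $m$ letters. Davenport and Schinzel (1965) introduced these words to describe envelopes of functions that cross pairwise at most $k$ times. It is known that

$$\lambda_1(m)=m,\qquad\lambda_2(m)=2m-1,\qquad\lambda_3(m)=2m\,\alpha(m)+O(m),$$

where $\alpha$ is the inverse Ackermann function, which tends to infinity very slowly. For every fixed $k$, $\lambda_k(m)=m^{1+o(1)}$. See Hart and Sharir (1986), Nivasch (2010), and Pettie (2015).

*Lemma 3:* (a) The 1-alternating rules are the non-randomized non-decreasing rules.

(b) Let $A$ have $m$ elements. Every $k$-alternating rule is a non-randomized step function with at most $\lambda_k(m)$ steps. Every sequence of $k$-alternating rules has a subsequence converging almost everywhere to a $k$-alternating rule. □

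*Proof:* (a) If $x<x'$, each action that $\Gamma$ pairs with $x$ is at most each action that it pairs with $x'$. Hence, only countably many $x$ are paired with several actions, and elsewhere $\Gamma$ is the graph of a non-decreasing function. The converse is immediate.

(b) For each $a<b$, at most $k$ values of $x$ are paired with both actions. Thus, $\Gamma$ is the graph of a function outside a null set. Evaluate this function at increasing points, chosen so that successive values differ. An alternation of length $k+2$ in the resulting word would contain one of length $k+1$ starting with the higher action, which is forbidden. Hence, every such word has length at most $\lambda_k(m)$, and the function has at most that many steps.

Given a sequence of rules, pass to a subsequence along which the word of steps is fixed and the thresholds converge in $[-\infty,\infty]$. Some steps may vanish in the limit, but deleting letters cannot create a forbidden configuration.

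Q. E. D.

## 3. An Exact Condition for Essential Completeness

The main theorem is proved in Section 3.1. We specialize it to monotone rules in Section 3.2 and give examples in Section 3.3.

### 3.1. Basic Finding

Say that *Condition $C_k$* holds if, for all actions $a<b$, all states $s_1,\dots,s_n$, and all weights $w_i\ge0$, the function

$$(4)\quad x\ \mapsto\ \sum_{i=1}^n w_i\,[u(b,s_i)-u(a,s_i)]\,q_{s_i}(x)$$

is $k$-crossing. In words, under any finitely supported prior, the posterior expected gain from choosing $b$ over $a$ changes sign at most $k$ times, and it starts negative if it changes exactly $k$ times. The condition depends only on how each state ranks the actions. With strictly monotone payoffs, it says that every sum $\sum_iw_i\sigma_{s_i}q_{s_i}$ is $k$-crossing.

*Proposition 4:* Let $A$ have $m$ elements, and let $S$ be arbitrary.

(a) If $C_k$ holds, every rule is weakly dominated by a non-randomized $k$-alternating rule with at most $\lambda_k(m)$ steps.

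(b) If payoffs are strictly monotone, the $k$-alternating rules are essentially complete if and only if $C_k$ holds. Necessity of $C_k$ holds for every compact $A$.

(c) For general payoffs, $C_k$ holds if and only if the $k$-alternating rules are essentially complete in each problem obtained by restricting choice to a subset of $A$. □

*Proof:* (a) We follow Wald's method of taking limits of Bayes rules, with a perturbation that removes ties while preserving $C_k$. An increasing smooth change of variable lets us take $\Psi=(0,1)$. Extend the densities by zero to $\mathbb R$, and fix a rule $\delta$.

First consider finitely many of the inequalities (1), indexed by $(s_i,c_i)$ for $i=1,\dots,n$. Let $\phi_\varepsilon$ be the $N(0,\varepsilon^2)$ density and define

$$h_i(x,a)\equiv q_{s_i}(x)\,1[u(a,s_i)\ge c_i],\qquad h_i^\varepsilon(\cdot,a)\equiv\phi_\varepsilon*\big[h_i(\cdot,a)-\varepsilon a\,1_{(-1,0)}\big].$$

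For any rule $\delta'$, let

$$V_i(\delta')\equiv\int_0^1\sum_a h_i(x,a)\Pr(\delta'=a\mid x)\,dx=Q_{s_i}[u(\delta',s_i)\ge c_i].$$

Define $V_i^\varepsilon$ by the same integral with $h_i^\varepsilon$ in place of $h_i$. As $\varepsilon\to0$, $h^\varepsilon_i(\cdot,a)\to h_i(\cdot,a)$ in $L^1$. Hence, $\eta_\varepsilon\equiv\sup_{i,\delta'}|V_i^\varepsilon(\delta')-V_i(\delta')|\to0$.

The set $K\subset\mathbb R^n$ of all vectors $V^\varepsilon(\delta')$ is convex and compact, being a continuous linear image of the weak\* compact convex set of conditional action probabilities. Take the largest $r\ge0$ for which some rule $\delta_\varepsilon$ satisfies $V_i^\varepsilon(\delta_\varepsilon)\ge V^\varepsilon_i(\delta)+r$ for all $i$. No point of $K$ exceeds $V^\varepsilon(\delta_\varepsilon)$ in every coordinate. By the separating hyperplane theorem, $\delta_\varepsilon$ maximizes $\sum_iw_iV_i^\varepsilon$ for some weights $w_i\ge0$ summing to one. Hence, for almost every $x$, it chooses only maximizers of

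$$F(x,a)\equiv\sum_iw_ih_i^\varepsilon(x,a).$$

Fix $a<b$. Then $F(\cdot,b)-F(\cdot,a)=\phi_\varepsilon*g$, where

$$g\equiv g_0-\varepsilon(b-a)1_{(-1,0)},\qquad g_0\equiv\sum_iw_i\big\{1[u(b,s_i)\ge c_i]-1[u(a,s_i)\ge c_i]\big\}q_{s_i}.$$

Each expression in braces is a non-negative multiple of $u(b,s_i)-u(a,s_i)$, so $g_0$ is $k$-crossing. Lemma 1 gives $z_1,\dots,z_k\in[0,1]$ with $\prod_j(z_j-y)g(y)\le0$ almost everywhere on $(0,1)$. This inequality also holds on $(-1,0)$, where the product is positive and $g$ is negative. Now

$$(\phi_\varepsilon*g)(x)=\phi_\varepsilon(x)\int e^{xy/\varepsilon^2}e^{-y^2/2\varepsilon^2}g(y)\,dy.$$

By Lemma 2, this function has no reversal of order $k$. It is real-analytic, and it is not identically zero because $g\neq0$ and Gaussian convolution is injective. Thus, it has finitely many zeros in $[0,1]$.

It follows that $F(x,\cdot)$ has a unique maximizer for all but finitely many $x\in(0,1)$. A forbidden configuration among these maximizers would give a reversal of order $k$ of some $F(\cdot,b)-F(\cdot,a)$. Hence, $\delta_\varepsilon$ is $k$-alternating. Moreover, $V_i(\delta_\varepsilon)\ge V_i(\delta)-2\eta_\varepsilon$. Letting $\varepsilon\to0$ and using Lemma 3(b), we obtain a $k$-alternating rule satisfying the $n$ chosen inequalities.

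By Lemma 3(b), the $k$-alternating rules form a compact subset of $L^1(0,1)$. Each inequality in (1) defines a closed subset of it, and we have shown that any finitely many of these subsets intersect. Therefore all of them do. The bound on the number of steps is Lemma 3(b).

(b) Sufficiency is part (a). For necessity, let $A$ be compact and let $g=\sum_iw_i\sigma_{s_i}q_{s_i}$. Let $\delta$ choose $a_h$ where $g>0$ and $a_l$ elsewhere. Take a $k$-alternating $\delta'\succeq\delta$. For $t\in[a_l,a_h)$, summing (2) with weights $w_i$ gives

$$\int g(x)\Pr(\delta'>t\mid x)\,dx\ \ge\ \int\max[g(x),0]\,dx.$$

Thus, $\Pr(\delta'>t\mid x)$ equals one almost everywhere on $\{g>0\}$ and zero almost everywhere on $\{g<0\}$. Taking $t=a_l$ and a sequence $t\uparrow a_h$ shows that $\delta'=a_h$ on the first set and $\delta'=a_l$ on the second, outside a null set. There, a reversal of order $k$ of $g$ would be a forbidden configuration for $\delta'$. Hence, $g$ is $k$-crossing.

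(c) Condition $C_k$ passes to subsets of $A$, so (a) gives sufficiency. On a set of two actions all payoffs are strictly monotone, so (b) gives necessity.

Q. E. D.

### 3.2. Monotone Rules

*Proposition 5:* Let $A$ be any compact set and let payoffs be monotone. Suppose that, whenever $\sigma_s=1$ and $\sigma_r=-1$,

$$(5)\quad q_s(x)\,q_r(x')\le q_s(x')\,q_r(x)\quad\text{for all } x<x' \text{ outside a null set, which may depend on } (s,r).$$

Then the non-randomized non-decreasing rules are essentially complete. If payoffs are strictly monotone, (5) is also necessary. □

*Proof:* We first show that (5) is equivalent to $C_1$ for the payoffs $\sigma_sa$. This step is an instance of the aggregation principle of Quah and Strulovici (2012).

Assume (5). Write $\sum_iw_i\sigma_{s_i}q_{s_i}=G-H$, collecting the states with $\sigma=1$ in $G$ and those with $\sigma=-1$ in $H$. Outside a null set, $G(x)H(x')\le G(x')H(x)$ for $x<x'$. This rules out having both $G(x)>H(x)$ and $H(x')>G(x')$, so $C_1$ holds.

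Conversely, under $C_1$ we may remove one null set so that no function $q_s-\eta q_r$ with rational $\eta>0$ has a reversal of order one. If (5) failed at remaining points $x<x'$, some rational $\eta$ would lie strictly between $q_s(x')/q_r(x')$ and $q_s(x)/q_r(x)\in(0,\infty]$, giving such a reversal. This proves the equivalence, and necessity follows from Proposition 4(b).

For sufficiency, round a given rule $\delta$ to a finite subset of $A$ with error at most $1/n$. Apply Proposition 4(a) with payoffs $\sigma_sa$. This gives a non-decreasing $\delta_n$ that satisfies (2) relative to the rounded rule. By Helly's selection theorem, a subsequence converges pointwise to a non-decreasing $A$-valued rule $\delta'$. Stochastic order is preserved by weak convergence, so $\delta'$ and $\delta$ satisfy (2).

Q. E. D.

*Remark:* Manski and Tetenov assume a state $s_0$ with constant payoff such that $q_s/q_{s_0}$ is non-decreasing and $q_r/q_{s_0}$ is non-increasing. This implies (5), so Proposition 5 contains their theorem.

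### 3.3. Applications to Treatment Choice

In exponential families, Condition $C_k$ can be verified from the payoffs alone.

*Lemma 6:* Let $q_s(x)=C(\theta_s)e^{\theta_sx}h(x)$. Suppose that for each $a<b$ there are real $z_1,\dots,z_k$ with $\prod_j(z_j-\theta_s)\,[u(b,s)-u(a,s)]\le0$ for all $s$. Then $C_k$ holds. □

*Proof:* Function (4) equals $h$ times a function covered by Lemma 2.

Q. E. D.

Suppose, for example, that the net marginal benefit of a dose is positive when $\theta$ lies in an interval and negative outside it. Then $C_2$ holds, and a planner with $m$ doses needs at most $2m-1$ steps. The planner may restrict attention to rules that, as $\psi$ increases, never return to a dose after falling below it.

Repeated sign changes can also come from the sampling process. Let there be $n$ states, and let $\psi$ equal a state-dependent constant plus a standard Cauchy error. Then (4) is a polynomial of degree at most $2n-2$ divided by a positive polynomial. Hence, $C_{2n-1}$ holds whatever the payoffs may be.

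## 4. The Number of Steps

We now show that the bound in Proposition 4 cannot be lowered, even by one. Section 4.1 does so for all $k$. Section 4.2 does so for $k=3$ with monotone payoffs, as assumed by Manski and Tetenov.

Throughout, $A=\{1,\dots,m\}$ and $\omega_1\cdots\omega_N$ is a Davenport–Schinzel sequence of order $k$ and length $N=\lambda_k(m)$. By maximality it uses every letter. Number the letters in order of first appearance. Then

$$(6)\quad \omega \text{ has no alternating subsequence } b,a,b,\dots \text{ of length } k+1 \text{ with } a<b,$$

because the first occurrence of $a$ would extend it to length $k+2$.

*Lemma 7:* Let the data be normal and let $C_k$ hold. Consider a finite sum

$$(7)\quad F(x,a)=\sum_iw_i\,q_{s_i}(x)\,1[u(a,s_i)\ge c_i],\qquad w_i\ge0.$$

Suppose that there are $x_1<\dots<x_N$ such that $\omega_t$ uniquely maximizes $F(x_t,\cdot)$ for each $t$. Then some rule with exactly $\lambda_k(m)$ steps belongs to every essentially complete class. □

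*Proof:* For $a\neq b$, the difference $F(\cdot,b)-F(\cdot,a)$ is real-analytic and not identically zero. Hence, the maximizer $\delta(x)$ is unique almost everywhere. If $\delta'\succeq\delta$, summing (1) gives

$$\int\sum_aF(x,a)\Pr(\delta'=a\mid x)\,dx\ \ge\ \int\max_aF(x,a)\,dx,$$

so $\delta'=\delta$. Thus, $\delta$ belongs to every essentially complete class. By Proposition 4, it has at most $N$ steps. It equals $\omega_t$ near $x_t$, so it has at least $N$.

Q. E. D.

### 4.1. General Payoffs

*Proposition 8:* For every $k\ge1$ and $m\ge2$, there is a problem with $m$ actions and normal data in which $C_k$ holds and every essentially complete class contains a rule with exactly $\lambda_k(m)$ steps. □

*Proof:* Let $S=\{1,\dots,N\}$, and let $\psi$ be normal with mean $s$ and variance one. Let $u(a,s)$ be the last position $t\le s$ with $\omega_t=a$, or $-a$ if there is none. Use the same definition for $s=0$.

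For $a<b$, the difference $u(b,s)-u(a,s)$ is never zero and is negative at $s=0$. It turns positive only at an occurrence of $b$ and negative only at an occurrence of $a$. By (6), it changes sign at most $k$ times. Place the $z_j$ at the half-integers where it changes sign, with any left over at $N+1$. Lemma 6 gives $C_k$.

Let $\phi$ be the standard normal density. Since $u(a,s)\ge s$ exactly when $a=\omega_s$, the function

$$F(x,a)=\phi(x)\sum_{s:\,\omega_s=a}\exp(sx-Ms^2/2)$$

has form (7). At $x=Mt$, term $s$ has exponent $M[t^2-(s-t)^2]/2$. For large $M$, term $t$ exceeds the sum of all others, and Lemma 7 applies.

Q. E. D.

### 4.2. Monotone Payoffs

In Proposition 8, the best action itself changes many times across states. In the next problem it is always $1$ or $m$ and changes only three times.

*Proposition 9:* Let $\psi$ be normal with mean $\theta\in\mathbb R$ and variance one. Let $m\ge2$ and $0\le\varepsilon<2[4\lambda_3(m)]^{-m}$. Let $u(\cdot,\theta)$ be strictly decreasing if $\theta<-1$ or $|\theta|\le\varepsilon$, and strictly increasing otherwise. Then $C_3$ holds, and every essentially complete class contains a rule with exactly $\lambda_3(m)$ steps. □

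*Proof:* Lemma 6 with $(z_1,z_2,z_3)=(-1,-\varepsilon,\varepsilon)$ gives $C_3$. Let $f(a)$ and $e(a)$ be the first and last positions of letter $a$ in $\omega$, so that $f$ is increasing. Let $r_a\equiv(4N)^{-a}$ for $a=0,\dots,m$.

We build a sum $G(x,d)$ of terms $\pm\exp[M\ell(x/M)]\,1[d\ge j]$. Each term has a sign, a *cut* $j$, and an affine *height* $\ell$.

| Type | One term for each | Sign | Cut | Height $\ell(t)$ |
|---|---|---|---|---|
| 0 | letter $j\ge2$ | $-$ | $j$ | $2[f(j)-t]$ |
| 1 | pair $p<p'$ of consecutive occurrences of a letter $a$ between which some letter first appears | $+$ | the smallest such letter | $2r_a(p'-t)$ |
| 2 | letter $a<m$ | $-$ | $a+1$ | $r_a$ |
| 3 | letter $a<m$ | $+$ | $a+1$ | $2r_a[t-e(a)]$ |

If $\ell$ has slope $\theta$, then $\phi(x)\exp[M\ell(x/M)]$ is a positive multiple of $q_\theta(x)$. Positive terms have slopes $\pm2r_a$. Payoffs increase in these states, so $1[d\ge j]=1[u(d,\theta)\ge u(j,\theta)]$. Negative terms have slopes $-2$ and $0$. Payoffs decrease in these states, so $-1[d\ge j]=1[u(d,\theta)\ge u(j-1,\theta)]-1$. Thus, $\phi(x)G(x,d)$ has form (7), up to an added function of $x$ that does not affect maximization.

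Fix $t\in\{1,\dots,N\}$ and let $b=\omega_t$. By Lemma 7, it suffices to show that $G(Mt,b)>G(Mt,d)$ for each $d\ne b$ when $M$ is large. Evaluate all heights at $t$. A term of type 1 or 3 associated with letter $a$ has height at most $2Nr_a<r_{a-1}\le1$.

*Case $d>b$.* The difference $G(Mt,d)-G(Mt,b)$ sums the terms with cuts in $(b,d]$. We find among them a negative term strictly higher than every positive one.

If $f(d)>t$, the type 0 term with cut $d$ has height at least 2 and serves. Otherwise $f(j)<t$ for every cut $j\in(b,d]$, and we use the type 2 term of letter $b$, whose height is $r_b>0$. The type 3 term of $b$ has non-positive height because $t\le e(b)$. Terms associated with letters $a>b$ are lower than $r_b$.

It remains to exclude a type 1 term of positive height with $a\le b$ and cut $j\in(b,d]$. Such a term has $p<f(j)<t<p'$. Since $\omega_t=b$ and $p,p'$ are consecutive occurrences of $a$, we have $a<b$. Since $j>b$ is the smallest letter first appearing in $(p,p')$, we have $f(b)<p$. Positions $f(b),p,t,p'$ then spell $b,a,b,a$, contrary to (6).

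*Case $d<b$.* The difference $G(Mt,b)-G(Mt,d)$ sums the terms with cuts in $(d,b]$. Those of type 0 have non-positive height because $f(j)\le f(b)\le t$. Those of type 2 have height at most $r_d$. We find a positive term of height at least $2r_d$.

If $e(d)<t$, the type 3 term of $d$ serves. Otherwise $f(d)<t<e(d)$, so $t$ lies between consecutive occurrences $p<p'$ of $d$. We must have $f(b)>p$, since otherwise positions $f(b),p,t,p'$ would spell $b,d,b,d$. Hence, this pair has a type 1 term. Its cut satisfies $f(d)<f(j)\le f(b)$, so $j\in(d,b]$. Its height is $2r_d(p'-t)\ge2r_d$.

Q. E. D.

*Remark:* With $\varepsilon=0$, a single pattern of treatment effects works for all $m$. The growth in the number of steps is due to stochastic dominance. If payoffs are linear in the action and only means matter, any rule is equivalent to one that randomizes between $1$ and $m$. Proposition 4 with two actions then shows that four steps suffice. Respect for stochastic dominance requires about $2m\alpha(m)$. Wiernik and Sharir (1988) obtained growth of the same order for envelopes of line segments.

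*Remark:* For $k=1,2$, Proposition 10 below shows that monotone payoffs also attain $\lambda_k(m)$, through the words $1,2,\dots,m$ and $1,2,\dots,m,\dots,2,1$. For monotone payoffs and $k\ge4$, our results place the worst case between $\lambda_3(m)$ and $\lambda_k(m)$. We have not determined its exact value.

## 5. Exponential Families with a Compact Set of Actions

This section allows $A$ to be any compact set, such as the interval of fractional treatment allocations. Let $S$ be an open interval and $q_\theta(x)=C(\theta)e^{\theta x}h(x)$, with $h>0$ on $\Psi$. Let payoffs be strictly monotone and change direction at points $\theta_1<\dots<\theta_k$ of $S$, so that

$$(8)\quad \sigma_\theta=-\operatorname{sgn}\prod_{j=1}^k(\theta_j-\theta).$$

Section 5.1 describes the SD-admissible rules, and Section 5.2 concerns randomization.

### 5.1. Complete and Minimal Complete Classes

Call two rules *matched* if they have the same distribution of actions at each of $\theta_1,\dots,\theta_k$. The probability $Q_\theta(\delta>t)$ is continuous in $\theta$, and $\sigma_\theta$ changes sign at each $\theta_j$. Hence, by (2),

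$$(9)\quad \delta'\succeq\delta\ \text{ implies that } \delta' \text{ and } \delta \text{ are matched.}$$

We use Proposition 2.1 of Beiglböck, Goldstern, Maresch, and Schachermayer (2009), which rests on a duality theorem of Kellerer. Let $\pi$ be a Borel probability on a Polish space $Z$, and let $B\subset Z^n$ be Borel, with $n\ge2$. Then either there is a $\pi$-null set containing a coordinate of every point of $B$, or some probability $\gamma$ on $Z^n$ has all marginals equal to $\pi$ and $\gamma(B)>0$.

The exchange argument below is adapted from optimal transport. For $k=2$, the support restriction and the convex-order comparison are counterparts of those characterizing the left-curtain and shadow couplings of Beiglböck and Juillet (2016, 2021). The case $k=1$ is classical.

*Proposition 10:* (a) For every $k$, each rule is weakly dominated by an SD-admissible rule, and each SD-admissible rule is $k$-alternating.

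(b) For $k\le2$, a $k$-alternating rule weakly dominates every rule matched with it and is weakly dominated by no other rule. Thus, the $k$-alternating rules are exactly the SD-admissible ones, and they form the smallest essentially complete class. □

*Proof:* Let $P\equiv Q_{\theta_1}$. Represent a rule by the joint distribution $\pi$ of $(\psi,\delta)$ under $P$.

(a) The distributions on $\Psi\times A$ with first marginal $P$ form a weakly compact set. Approximating $q_\theta/q_{\theta_1}$ in $L^1(P)$ by bounded continuous functions shows that the distribution of actions in each state is weakly continuous in $\pi$. By (2), the rules $\delta'\succeq\delta$ therefore form a compact set.

Maximize $\sum_n2^{-n}\sigma_{\tau_n}E_{\tau_n}(\delta')$ on this set, where $(\tau_n)$ is dense in $S\setminus\{\theta_1,\dots,\theta_k\}$. A rule that weakly dominates the maximizer must have the same mean action at every $\tau_n$. Stochastically ordered distributions with equal means coincide. By continuity, the two rules have the same action distribution in every state. Hence, the maximizer is SD-admissible.

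Now suppose that $\delta$ is not $k$-alternating. Let $B\subset(\Psi\times A)^{k+1}$ be the set of forbidden configurations (3). The first alternative above would make $\delta$ $k$-alternating, so there is a $\gamma$ with marginals $\pi$ and $\gamma(B)>0$.

Given $x_0<\dots<x_k$, let $\Delta_i(x)$ be the determinant obtained by deleting column $i$ from the $k\times(k+1)$ matrix $[\exp(\theta_jx_l)]$. It is positive because the exponential kernel is strictly totally positive (Karlin, 1968). Define

$$H_x(\theta)\equiv\sum_{i=0}^k(-1)^{i+1}\Delta_i(x)\,e^{\theta x_i}.$$

This function vanishes at each $\theta_j$, where it is the expansion of a determinant with two equal rows. An exponential sum with $k+1$ terms has at most $k$ real zeros, counting multiplicity, and $H_x$ is negative as $\theta\to-\infty$. Hence, $\operatorname{sgn}H_x(\theta)=\sigma_\theta$.

Let $\mu_i(x)\equiv\kappa(x)\Delta_i(x)e^{\theta_1x_i}$, with $\kappa(x)>0$ chosen so that $\sum_i\mu_i(x)=1/(k+1)$. In each configuration, move mass $\mu_i(x)$ at $x_i$ from $b$ to $a$ when $i$ is even and from $a$ to $b$ when $i$ is odd. Integrate these moves over $B$ with respect to $\gamma$. The measure removed is at most $\pi$, because each of the $k+1$ marginals of $\gamma$ is $\pi$. The distribution of $\psi$ is unchanged. We thus obtain a rule $\delta'$, and

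$$Q_\theta(\delta'>t)-Q_\theta(\delta>t)=\frac{C(\theta)}{C(\theta_1)}\int_B1[a\le t<b]\,\kappa(x)H_x(\theta)\,d\gamma.$$

This gives (2). For some rational $t$, the set $B\cap\{a\le t<b\}$ has positive $\gamma$-measure, and the inequality is then strict wherever $\sigma_\theta\neq0$. Hence, $\delta$ is SD-inadmissible.

(b) Let $\delta$ be $k$-alternating and let $\delta'$ be matched with it. Fix $t$. If $k=1$, the event $\{\delta>t\}$ is an upper half-line with the same $P$-probability as $\{\delta'>t\}$. The Neyman–Pearson lemma gives

$$(10)\quad\sigma_\theta[Q_\theta(\delta>t)-Q_\theta(\delta'>t)]\ge0\quad\text{for all }\theta.$$

Let $k=2$, and take expectations under $P$. The likelihood ratio $Y\equiv q_{\theta_2}(\psi)/q_{\theta_1}(\psi)$ is strictly increasing in $\psi$. Let $R$ be the density of the common action distribution at $\theta_2$ with respect to that at $\theta_1$. Then

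$$(11)\quad E(Y\mid\delta)=R(\delta),\qquad E(Y\mid\delta')=R(\delta').$$

We claim that the continuous function

$$D(y)\equiv E\{(Y-y)_+1[\delta'>t]\}-E\{(Y-y)_+1[\delta>t]\}$$

is non-negative. Let $\Gamma$ be the set associated with $\delta$, and let $\Gamma_b\equiv\{x:(x,b)\in\Gamma\}$. Let $O\subset(0,\infty)$ be the union over $b>t$ of the open intervals $(\inf Y(\Gamma_b),\sup Y(\Gamma_b))$.

If $y\notin O$, then $Y-y$ does not change sign on $\Gamma_b$ for any $b>t$. By (11), the second expectation in $D(y)$ equals $E\{[R(\delta)-y]_+1[\delta>t]\}$. By Jensen's inequality and matching, the first is at least this large. Thus, $D\ge0$ outside $O$.

If $(x,a)\in\Gamma$ and $Y(x)\in O$, then $x$ lies strictly between two points of some $\Gamma_b$ with $b>t$. Absence of forbidden configurations forces $a\ge b>t$. Thus, $Y\in O$ implies $\delta>t$ almost surely. The distributional second derivative of $D$ is the measure $P(Y\in\cdot\,,\delta'>t)-P(Y\in\cdot\,,\delta>t)$, which is therefore non-positive on $O$. So $D$ is concave on each component of $O$. It is non-negative at finite endpoints and tends to zero at infinity. This proves the claim.

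Matching gives the events $\{\delta>t\}$ and $\{\delta'>t\}$ equal probabilities and equal integrals of $Y$. Hence, $D(y)$ is unchanged if $(y-Y)_+$ replaces $(Y-y)_+$. Let $g$ be smooth and convex on $(0,\infty)$, with $g(Y)$ integrable. Taylor's formula about $1$ with integral remainder yields

$$E\{g(Y)1[\delta'>t]\}-E\{g(Y)1[\delta>t]\}=\int_0^\infty g''(y)D(y)\,dy\ \ge\ 0.$$

The ratio $q_\theta/q_{\theta_1}$ is a positive multiple of $Y^p$, where $p=(\theta-\theta_1)/(\theta_2-\theta_1)$. By (8), $g(y)=-\sigma_\theta y^p$ is convex. This gives (10), so $\delta\succeq\delta'$.

Finally, suppose that $\delta'\succeq\delta$. By (9) the rules are matched, so also $\delta\succeq\delta'$. They then have the same action distribution in every state. Completeness of the exponential family gives $\Pr(\delta'>t\mid x)=\Pr(\delta>t\mid x)$ almost everywhere for each rational $t$. Hence, $\delta'=\delta$.

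Q. E. D.

*Remark:* Let $k=2$, and consider a rule choosing doses $1,3,1,2,1$ on five successive intervals. It is 2-alternating and hence SD-admissible. Yet the test $1[\delta>1]$ rejects on two separated intervals, so it is inadmissible by part (a). SD admissibility therefore cannot be decided one action level at a time.

### 5.2. The Need for Randomization

Propositions 4 and 5 dispense with randomization when $A$ is finite or $k=1$. This cannot be done in general when both restrictions are dropped.

*Proposition 11:* Let $\psi$ be normal with mean $\theta$ and variance one, let $A=[0,1]$, and let (8) hold with $k\ge2$. Let $\Phi$ be the standard normal distribution function. Then the randomized rule $\delta(\psi,\upsilon)=\{\Phi(\psi)+1[\upsilon>1/2]\}/2$ belongs to every essentially complete class. □

*Proof:* Let $\delta'\succeq\delta$. By (9) the rules are matched, so (11) holds with $Y$ and $R$ defined as before. The action $\delta$ determines $\psi$, so $Y=R(\delta)$. Hence, $R(\delta')$ has the same distribution as $Y$ under $Q_{\theta_1}$. Since $Y$ has finite variance,

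$$E[Y-R(\delta')]^2=E(Y^2)-E[R(\delta')^2]=0.$$

Thus, $(Y,\delta')$ and $(Y,\delta)$ have the same distribution. As $Y$ is a one-to-one function of $\psi$, it follows that $\delta'=\delta$.

Q. E. D.
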